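# SMOOTH MULTIWAVELETS AND EXACT ORACLE INEQUALITIES FOR A SIGNAL AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Efromovich (2001) proved that a blockwise biwavelet estimator and its derivative mimic, within a factor $1+o(1)$, an oracle whose weights are optimal for the squared error of wavelet coefficients. These weights need not be optimal for integrated squared error, where different derivatives call for different weights. This article constructs one estimator that competes with the best block weights for every derivative of order $0\le\nu\le\bar\nu$. Errors are independent and sub-Gaussian, and the covariance of the empirical coefficients is known and bounded. For compactly supported biorthogonal wavelets with Sobolev regularity above $2\bar\nu$ and enough vanishing moments, the oracle inequality has leading constant one. Apart from the squared approximation error of the transform and a term of order $1/n$, its remainder is of order $4^{\nu j}n^{-1}\ln n$ for each block of scale $j$ used by the oracle. The threshold is sharp: for integer $\nu\ge1$, nondegenerate Gaussian noise and a sufficiently coarse initial scale, no estimator satisfies this inequality if a wavelet lacks $2\nu$ square integrable derivatives. Regularity above $\bar\nu$ still gives leading constant $1+\varepsilon$.

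## 1. Introduction

A denoising procedure is called universal if its derivatives are also optimal estimates of the derivatives of the signal. Theorem 1 of Efromovich (2001) establishes such a property for the Efromovich–Pinsker (EP) biwavelet estimator. The benchmark is the EP oracle, which multiplies each block of empirical coefficients by the weight minimizing the mean squared error of that block.

Are these also the best weights for the mean integrated squared error (MISE)? If not, can one estimator match the best weights for all derivatives at once? What does this require of the wavelet?

An example answers the first question. Take an orthonormal biwavelet and uncorrelated empirical coefficients of variance $1/n$. Let the signal $f$ occupy one block, with energy equal to that of the noise in the block. The EP weight is then $1/2$. Put $S=\int (f')^2$, and let $N$ be the corresponding expected energy of the differentiated noise in the block.

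Up to the contribution of the scaling functions, a weight $\lambda$ estimates $f'$ with MISE $(1-\lambda)^2S+\lambda^2N$. The best weight is $S/(S+N)$, and the EP weight loses the factor
$$\frac{(S+N)^2}{4SN}.$$
If two wavelets in the block have nonorthogonal derivatives, then $S/N$ can be kept away from one however long the block is. So the EP oracle can be inefficient for the derivative, and no weight is optimal for both $f$ and $f'$.

The answer to the second question is positive, provided that the estimator may leave the class of blockwise shrinkages. For smooth wavelets we obtain a nonasymptotic inequality with leading constant one, in which every block is charged according to its own scale. The answer to the third question is that the critical smoothness is twice the order of the derivative.

Section 2 describes the setting and earlier results. Section 3 defines the estimator, and Section 4 explains why it serves all derivatives. The results are stated in Section 5, and the Appendix contains the proofs.

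## 2. Review of the Setting and Known Results

We observe
$$Y_l=f(l/n)+\epsilon_l,\qquad l=1,\dots,n. \tag{2.1}$$
A prefilter followed by a discrete biwavelet transform produces scaling coefficients at scale $j_0$ and wavelet coefficients at scales $j_0\le j\le J^*=\lfloor\log_2(n/\ln n)\rfloor$. Each scale has two streams of $2^j$ coefficients. Collect them in the vector
$$X=n^{-1/2}\mathcal TY=\theta+\sigma\xi,\qquad \sigma=n^{-1/2},\quad \theta=EX,\quad \xi=\mathcal T\epsilon .$$
The matrix $\mathcal T$ is known, and $V=\mathcal T\mathcal T^T$ is the covariance matrix of $\xi$.

The wavelet coefficients are partitioned into blocks $B$, each lying in one scale $j(B)$. We call the blocks *standard* if those of scale $j$ consist of both streams at $L_j$ consecutive positions, where $L_j$ divides $2^j$. For a vector $u$, let $u_B$ be obtained by setting its coordinates outside $B$ to zero, and let $u_0$ be its scaling part.

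Write $\Psi u$ for the periodized biwavelet series with coefficients $u$, and put
$$f_n=\Psi\theta,\qquad f_\lambda=\Psi\Big(X_0+\sum_B\lambda_BX_B\Big),\quad 0\le\lambda_B\le1. \tag{2.2}$$
Thus $f_n$ is what the transform returns from noiseless data. The difference $f-f_n$ contains the errors of discretization and of truncation at $J^*$.

To describe the losses, let $\mathcal H$ be a real Hilbert space with an orthonormal basis $\{e_k\}$. Attach to $e_k$ a frequency $\omega_k\in\{0\}\cup[1,\infty)$, with finitely many $\omega_k$ in each bounded interval. Set
$$\|g\|_\nu^2=\sum_k\omega_k^{2\nu}\langle g,e_k\rangle^2,\qquad 0^0=1,$$
and denote the associated bilinear form by $\langle\cdot,\cdot\rangle_\nu$. Two cases are of interest.

* *Integrated error.* Here $\mathcal H=L_2[0,1]$, the basis is trigonometric, and $\omega_k$ are the angular frequencies. For integer $\nu$ and periodic $g$ we have $\|g\|_\nu^2=\int_0^1(g^{(\nu)})^2$.
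* *Coefficient error.* Here a function is identified with its sequence of biwavelet coefficients, $\mathcal H=\ell_2$, and a coordinate of scale $j$ has frequency $2^j$. This is the weighting of wavelet coefficients in Efromovich (2001).

The symbol $\|\cdot\|$ without a subscript denotes a Euclidean, operator or $L_2(dz)$ norm, and $\|\cdot\|_F$ is the Frobenius norm.

Blockwise shrinkage goes back to Efromovich and Pinsker (1984). Oracle inequalities for it and for related rules are given by Cai (1999), Cavalier and Tsybakov (2001), Zhang (2005), and Cai and Zhou (2009). In these works the loss is a sum over blocks. The same is true in Matsuda (2022), whose estimator adapts to all quadratic losses that couple the streams at a common index. Efromovich (1998) obtains simultaneous sharp minimax estimation of derivatives over Sobolev classes with the Fourier basis. Abramovich et al. (2010) obtain simultaneous optimal rates with wavelets.

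The closest results that need no additivity over blocks concern aggregation. Bellec (2018) proves oracle inequalities with leading constant one for affine estimators under a single squared error loss; see also Peng (2026). The remainder there is proportional to the noise variance. After $\nu$ differentiations the largest variance is typically of order $4^{\nu J^*}/n$, which diverges already for $\nu=1$. A useful bound for derivatives must therefore separate the scales, although the loss couples them. Chernov and Vovk (2009) treat several losses at once in the different setting of sequential prediction.

## 3. Denoising by Corrected Shrinkage

The estimator combines two operations. The first corrects a shrinkage estimate when its residual is significantly correlated with a block in some frequency band. The second reads new weights off the corrected estimate.

Fix $\bar\nu>0$, a regularity $r>\bar\nu$, and numbers $x_B\ge1$. Fix also a cutoff $h^*\in\{0,1,\dots,\infty\}$, with $h^*=\infty$ allowed only if $r>2\bar\nu$. For integer $h$ put
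$$b_h=\begin{cases}2^{-rh},&h\ge0,\\ 2^h,&h<0,\end{cases}\qquad A=\sum_{h\le h^*}\max(1,4^{\bar\nu h})\,b_h . \tag{3.1}$$
Then $1\le A<\infty$. The constants $c_1,c_2,c_3$ below are chosen in the Appendix.

For $t=0,1,\dots$, let $P_t$ be the orthogonal projection on the band $2^t\le\omega_k<2^{t+1}$. Within this band put $y_k=(\omega_k/2^t)^{2\bar\nu}$, so that $1\le y_k<z^*:=4^{\bar\nu}$. Let $P_{t,z}$ be the projection on the part of the band where $y_k>z$. Set
$$\rho_B=(\|X_B\|^2+\sigma^2x_B)^{1/2},\qquad \psi_B=\Psi X_B/\rho_B .$$
Define a linear map $F_{Bt}:\mathcal H\to L_2[0,z^*]$ and a statistic $Z_{Bt}\in L_2[0,z^*]$ by
$$(F_{Bt}g)(z)=\langle P_{t,z}\psi_B,g\rangle,$$
$$Z_{Bt}(z)=(F_{Bt}\Psi X)(z)-\sigma^2\rho_B^{-1}E\langle P_{t,z}\Psi\xi_B,\Psi\xi\rangle . \tag{3.2}$$
The expectation is determined by $V$. The statistic $Z_{Bt}$ estimates $F_{Bt}f_n$.

*Correction.* Given weights $\lambda$, let $G(\lambda)$ have the same zero-frequency component as $f_\lambda$. Let $P_tG(\lambda)$ minimize, over $g\in P_t\mathcal H$, the strictly convex function
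$$\|g-P_tf_\lambda\|_0^2+\sum_{B:\ t-j(B)\le h^*}\alpha_{Bt}\big(\|Z_{Bt}-F_{Bt}g\|-\tau_{Bt}\big)_+^2, \tag{3.3}$$
where
$$\tau_{Bt}=c_1\sigma x_B^{1/2}\,b_{t-j(B)},\qquad \alpha_{Bt}=c_2A/b_{t-j(B)} .$$

*Reading the weights.* Let $a_B(g)$ be the vector of wavelet coefficients of $g$ in the block $B$. Let $\Lambda_B(g)$ be the point of $[0,1]$ nearest to
$$\rho_B^{-2}a_B(g)^TX_B-c_3A\sigma x_B^{1/2}\rho_B^{-1}. \tag{3.4}$$

The estimator is
$$\hat f=G(\hat\lambda),\qquad\text{where }\hat\lambda=\Lambda(G(\hat\lambda)). \tag{3.5}$$
A measurable solution exists, as shown in the Appendix, and any such solution may be used.

Several ingredients are familiar. The centering in (3.2) is that of Mallows (1973). Constraints on residual correlations are used by Candès and Tao (2007), and Alquier (2008) improves estimators by projecting them on confidence regions. The use of strong convexity of the loss to reach leading constant one is standard in aggregation; see Bellec (2018).

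## 4. Recovery of the Derivatives

Criterion (3.3) does not involve $\nu$. In general a correction that helps in one Hilbert norm can hurt in another. The nested projections $P_{t,z}$ are introduced to prevent this.

LEMMA 1. *Let $F=F_{Bt}$, and let $F^*$ be its adjoint with respect to $\langle\cdot,\cdot\rangle_0$. For all $0\le\nu\le\bar\nu$, $u\in\mathcal H$ and $v\in L_2[0,z^*]$,*
$$\langle u,F^*Fu\rangle_\nu\ge\tfrac12\,4^{\nu t}\|Fu\|^2, \tag{4.1}$$
$$|\langle u,F^*v\rangle_\nu|\le2z^*4^{\nu t}\|Fu\|\,\|v\|, \tag{4.2}$$
$$|\langle u,P_t\psi_B\rangle_\nu|\le2z^*4^{\nu t}\|Fu\|. \tag{4.3}$$

Think of $u$ as the signal minus the estimate. Up to noise, the correction is a nonnegative combination of the functions $F^*Fu$. By (4.1), it points towards the signal in all the norms simultaneously.

After the correction, $\|Fu\|$ is essentially of order $\tau_{Bt}$. Summing (4.3) over the bands then controls the correlation of $u$ with $\psi_B$, and hence what an oracle can gain by changing the weight of $B$. This sum contains the series $\sum_{h\ge0}4^{\nu h}2^{-rh}$, which converges exactly when $r>2\nu$.

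## 5. Properties of the Estimator

ASSUMPTION 1. The errors $\epsilon_l$ are independent with zero mean and unit variance, and $E\exp(t_0\epsilon_l^2)\le2$ for some $t_0>0$. The eigenvalues of $V$ are at most $v^*$.

ASSUMPTION 2. There are $r>\bar\nu$ and $K_0<\infty$ with the following properties.

(i) $\|\Psi u\|_0\le K_0\|u\|$ for all $u$. If $u$ is supported on the wavelet coefficients of scale $j$, then $\Psi u$ has no zero-frequency component and
$$\|P_t\Psi u\|_0\le K_0b_{t-j}\|u\|\qquad\text{for all }t.$$
For $u$ supported on the scaling coefficients, this bound holds with $j=j_0$ for $t\ge j_0$.

(ii) The linear maps $a_B$ satisfy $a_B(\Psi u)=u_B$ and
$$\sum_B4^{\nu j(B)}\|a_B(g)\|^2\le K_0\|g\|_\nu^2,\qquad 0\le\nu\le\bar\nu .$$

Assumption 1 follows from the assumptions of Efromovich (2001), after decreasing $t_0$ if necessary. The $m$-dependence required there for non-Gaussian errors is not needed.

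For coefficient error, Assumption 2 holds trivially with every $r$. For integrated error, it holds for compactly supported biorthogonal Riesz bases under three conditions: the primal functions belong to the Sobolev space $H^r$, the primal wavelets have zero mean, and the dual wavelets have $m>\bar\nu$ vanishing moments.

Indeed, (i) follows for $t\ge j$ from the inverse estimate $\|\Psi u\|_r\le C2^{jr}\|u\|$; see Cohen (2003, ch. 3). For $t<j$ it follows by integrating the wavelets once. The scale-$j$ coefficients of $P_tg$ have norm at most $C\min(1,2^{m(t-j)})\|P_tg\|_0$, so Young's convolution inequality gives (ii) for $\nu=\bar\nu$. The Riesz property gives it for $\nu=0$, and interpolation gives the remaining orders.

From now on, $C$ denotes constants that depend only on $\bar\nu$ and the constants in the assumptions in force. They do not depend on $n$, the signal or the blocks.

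THEOREM 1. *Consider model (2.1) under Assumptions 1–2, with arbitrary blocks and arbitrary $x_B\ge1$. The constants $c_1,c_2,c_3$ can be chosen, depending only on $\bar\nu,r,K_0,t_0,v^*$, so that the following holds.*

*(a) Let $r>2\bar\nu$ and $h^*=\infty$. There are random variables $\eta_B\ge0$ with $E\eta_B\le e^{-x_B}$ such that, almost surely, for all $\nu\in[0,\bar\nu]$, all weights $\lambda$ and $g\in\{f,f_n\}$,*
$$\|\hat f-g\|_\nu^2\le\|f_\lambda-g\|_\nu^2+C\Delta, \tag{5.1}$$
*where*
$$\Delta=n^{-1}\sum_B4^{\nu j(B)}\big[x_BI(\lambda_B>0)+\eta_B\big]+\|g-f_n\|_\nu^2 .$$

*(b) Let $\bar\nu<r<2\bar\nu$ and $0<\varepsilon\le1$. For a suitable finite $h^*=h^*(\varepsilon)$, the same assertion holds with (5.1) replaced by*
$$\|\hat f-g\|_\nu^2\le(1+\varepsilon)\|f_\lambda-g\|_\nu^2+C\varepsilon^{-\beta}\Delta,\qquad \beta=\frac{2\bar\nu-r}{r-\bar\nu}. \tag{5.2}$$

Assumption 2 remains true when $r$ is decreased, so part (b) also applies to wavelets with $r=2\bar\nu$. The weights in (5.1) may depend on $\nu$, on the signal and even on the realized noise.

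In part (a), take $x_B=(1+2\bar\nu)\ln n$, $n\ge3$. Then $\sum_B4^{\nu j(B)}e^{-x_B}\le C$. Hence, for every signal and every $\nu\le\bar\nu$,
$$E\|\hat f-f_n\|_\nu^2\le\min_\lambda\Big\{E\|f_\lambda-f_n\|_\nu^2+C\,\frac{\ln n}{n}\sum_{B:\lambda_B>0}4^{\nu j(B)}\Big\}+\frac Cn. \tag{5.3}$$

The next result shows that the doubling of the regularity cannot be avoided by any method, even if only one derivative is of interest.

THEOREM 2. *Consider integrated error with an integer $\nu\ge1$ and standard blocks of any lengths. Let the errors be standard normal, let the eigenvalues of $V$ be bounded away from zero and infinity, and let $2^{j_0(1+2\nu)}\le n^\gamma$ for some $0<\gamma<1$. Suppose that the biwavelet system is the periodization of a compactly supported Riesz basis of $L_2(\mathbb R)$, whose elements belong to $H^\nu(\mathbb R)$ and span a dense subspace of it.*

*If one of the two wavelet functions does not belong to $H^{2\nu}(\mathbb R)$, then, for every constant $C$ and all sufficiently large $n$, no estimator satisfies (5.3) for all signals.*

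We now return to inequalities of the form used by Efromovich (2001). For standard blocks and $x_B=x_{j(B)}$, put
$$a_n=\max_j\frac{x_j}{L_j},\qquad R_\nu=\min_\lambda E\|f_\lambda-f_n\|_\nu^2,\qquad \Gamma_\nu=n^{-1}\sum_{j=j_0}^{J^*}2^{j(1+2\nu)}L_j^{-1}e^{-x_j}.$$

COROLLARY 1. *Let Assumptions 1–2 hold, let the blocks be standard, and let $E\|\xi_B\|^2\ge v_*|B|$ for some $v_*>0$ and all $B$. In each case below, the estimator can be tuned independently of the signal and of $\nu$ so that the inequality holds for all $\nu\in[0,\bar\nu]$.*

*(a) For coefficient error,*
$$E\|\hat f-f_n\|_\nu^2\le\big[1+C(a_n^{1/2}+a_n)\big]R_\nu+C\Gamma_\nu .$$

*(b) For integrated error and any $r>\bar\nu$,*
$$E\|\hat f-f_n\|_\nu^2\le R_\nu+\frac{C}{\ln(1+1/a_n)}\big[R_\nu+n^{-1}2^{j_0(1+2\nu)}\big]+C\Gamma_\nu .$$

Part (a) is of a familiar type. It shows that the new estimator attains both conclusions, (5.10) and (5.11), of Efromovich's Theorem 1. In the notation of that theorem, take $x_j=1+\kappa L_{jn}c_{jn}^2$. Its conditions give $a_n\le d_n^3+\kappa d_n^2$, and they bound $\Gamma_\nu$ by $d_n^{3/2}d_n'$ times the oracle risk. Empirical coefficients are treated there as unbiased, so the scaling part and the scales above $J^*$ contribute equally to both sides.

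Part (b) replaces the EP oracle by the best oracle for the MISE of each derivative. For example, let $x_j=(1+2\bar\nu)\ln n$ and $\min_jL_j/\ln n\to\infty$. Suppose also that $R_\nu\ge cn^{-1}2^{j_0(1+2\nu)}$ for some $c>0$, which is the usual order of the variance of the unshrunk scaling part. Then
$$E\|\hat f-f_n\|_\nu^2\le(1+o(1))R_\nu$$
uniformly in the signal and in $\nu\le\bar\nu$. By the triangle inequality, $f_n$ may be replaced by $f$ whenever $\|f-f_n\|_\nu^2=o(R_\nu)$. As the example in the Introduction indicates, the EP oracle itself need not have this property.

## Conclusion

In integrated squared error, the best block weights depend on the order of the derivative. One corrected shrinkage estimator competes with all of them. Under Assumptions 1–2 it has leading constant one when the regularity exceeds $2\bar\nu$, and leading constant $1+\varepsilon$ when it exceeds $\bar\nu$. Under the conditions of Theorem 2, the first threshold cannot be lowered.

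Three questions remain open here. The results do not decide (5.3) for wavelets that lie in $H^{2\nu}$ but in no smoother Sobolev space. The rates in (5.2) and Corollary 1(b) are not claimed to be optimal. Finally, (3.5) is solved by a fixed point argument, and no fast algorithm or numerical study is offered.

## Appendix

The construction is equivariant under a common rescaling of the data, the signal and $\sigma$. We therefore take $\sigma=1$ throughout, which multiplies all losses by $n$. In sums over blocks, $j$ stands for $j(B)$.

PROOF OF LEMMA 1. Put $m(y)=\int_0^yv(z)\,dz$ and $q(y)=\max(1,y)^{\nu/\bar\nu}$. With sums taken over the band,
$$F^*v=\sum_km(y_k)\langle\psi_B,e_k\rangle e_k .$$
The function $qm$ is absolutely continuous and vanishes at zero. Hence
$$4^{-\nu t}\langle u,F^*v\rangle_\nu=\sum_k(qm)(y_k)\langle\psi_B,e_k\rangle\langle u,e_k\rangle=\int_0^{z^*}(qv+q'm)\,(Fu)\,dz. \tag{A.1}$$
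We have $1\le q\le z^*$, $0\le q'\le1$ and $|m|\le(z^*)^{1/2}\|v\|$. Thus $\|qv+q'm\|\le2z^*\|v\|$, which proves (4.2). If $v$ is the indicator of $[0,1]$, then $F^*v=P_t\psi_B$, and (4.3) follows.

Now take $v=Fu$. The function $q$ is concave and nondecreasing on $[1,z^*]$, so
$$\int_1^{z^*}q'mm'\,dz=\tfrac12\big[q'm^2\big]_{1+}^{z^*}-\tfrac12\int_1^{z^*}q''m^2\,dz\ge-\tfrac12m(1)^2\ge-\tfrac12\|v\|^2 .$$
Since $\int qv^2\ge\|v\|^2$, identity (A.1) gives (4.1). ∎

PROOF OF THEOREM 1. *Existence.* Fix the data. By Assumption 2(i), $\|P_tf_\lambda\|_0=O(2^{-rt})$ as $t\to\infty$. If $h^*$ is finite, only finitely many bands are corrected. If $h^*=\infty$, then $\|Z_{Bt}-F_{Bt}f_\lambda\|=O(2^{-rt})$, and evaluating (3.3) at $P_tf_\lambda$ gives
$$\|P_t(G(\lambda)-f_\lambda)\|_0^2=O(2^{-rt}).$$
In this case $r>2\bar\nu$. So in both cases $\|G(\lambda)\|_{\bar\nu}<\infty$.

The minimizer of (3.3) is the proximal map of a convex function, and hence a nonexpansive function of $P_tf_\lambda$. Thus $G$ is continuous into $\mathcal H$. By Assumption 2(ii) with $\nu=0$, the map $\Lambda\circ G$ is continuous on the cube of weights, and Brouwer's theorem gives a fixed point. The map is also measurable in the data, so the measurable selection theorem gives a measurable fixed point.

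*Decomposition.* Fix $\nu$, $\lambda$ and $g$. We may assume $\|g\|_\nu<\infty$. With $u=g-\hat f$,
$$\|u\|_\nu^2-\|f_\lambda-g\|_\nu^2=-\|\hat f-f_\lambda\|_\nu^2+S_1+S_2, \tag{A.2}$$
where
$$S_1=-2\langle u,\hat f-f_{\hat\lambda}\rangle_\nu,\qquad S_2=-2\langle u,f_{\hat\lambda}-f_\lambda\rangle_\nu .$$
Put $D_B=\|a_B(\hat f)-\lambda_BX_B\|$. Assumption 2(ii) yields
$$\|\hat f-f_\lambda\|_\nu^2\ge K_0^{-1}\sum_B4^{\nu j}D_B^2. \tag{A.3}$$
Sums over $(B,t)$ below are restricted to $t-j\le h^*$, and the subscripts $B,t$ are often omitted.

*The term $S_1$.* Define
$$Q=Z-F\hat f,\qquad \chi=Z-Fg,\qquad v=(\|Q\|-\tau)_+ .$$
Then $Q=Fu+\chi$. The first order condition for (3.3) is
$$P_t(\hat f-f_{\hat\lambda})=\sum_B\alpha\,\frac{v}{\|Q\|}\,F^*Q,\qquad 0/0=0. \tag{A.4}$$
Use (4.1), (4.2) and $\|Fu\|^2\ge\|Q\|^2/2-\|\chi\|^2$. With $C_1=4(z^*)^2+1$, they give
$$4^{-\nu t}\langle u,F^*Q\rangle_\nu\ge\tfrac14\|Fu\|^2-4(z^*)^2\|\chi\|^2\ge\tfrac18\|Q\|^2-C_1\|\chi\|^2 .$$
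Let $\bar\chi=\|\chi\|\,I(16C_1\|\chi\|^2>\tau^2)$. If $v>0$, then $\|Q\|>\tau$, and the last bound is at least $\|Q\|^2/16-C_1\bar\chi^2$. Since $v\le\|Q\|$, it follows from (A.4) that
$$S_1\le\sum_{B,t}\alpha4^{\nu t}\big(-v^2/8+2C_1\bar\chi^2\big). \tag{A.5}$$

*The term $S_2$.* Put $d_B=(\hat\lambda_B-\lambda_B)\rho_B$, so that $f_{\hat\lambda}-f_\lambda=\sum_Bd_B\psi_B$. The part of this sum beyond the cutoff is
$$w=\sum_Bd_B\sum_{t>j+h^*}P_t\psi_B .$$
We have $\|Fu\|\le\|Q\|+\|\chi\|\le v+2\tau+\bar\chi$. Therefore (4.3) gives
$$S_2\le4z^*\sum_{B,t}4^{\nu t}|d_B|(v+2\tau+\bar\chi)+2\|u\|_\nu\|w\|_\nu .$$
In the sum we use
$$4z^*|d_B|(v+\bar\chi)\le\alpha(v^2+\bar\chi^2)/8+Cd_B^2/\alpha ,$$
together with two consequences of (3.1):
$$\sum_t4^{\nu t}/\alpha\le4^{\nu j}/c_2,\qquad \sum_t4^{\nu t}\tau\le c_1A\,4^{\nu j}x_B^{1/2}.$$

The vectors $X_B/\rho_B$ are orthogonal and have norms at most one. Assumption 2(i) thus implies
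$$\|P_tw\|_0\le K_0\sum_{i<t-h^*}b_{t-i}\Big(\sum_{j(B)=i}d_B^2\Big)^{1/2}.$$
Put $\delta=2^{-(r-\bar\nu)h^*}$, with $\delta=0$ if $h^*=\infty$. Young's convolution inequality gives $\|w\|_\nu^2\le C\delta^2\sum_B4^{\nu j}d_B^2$. Hence
$$2\|u\|_\nu\|w\|_\nu\le c_2^{-1}\sum_B4^{\nu j}d_B^2+Cc_2\delta^2\|u\|_\nu^2 .$$

Combine these bounds with (A.2), (A.3) and (A.5). The terms in $v^2$ cancel band by band. For a constant $C_2$ that does not depend on $c_1,c_2,c_3$ or $h^*$, we obtain
$$\begin{aligned}(1-C_2c_2\delta^2)\|u\|_\nu^2\le{}&\|f_\lambda-g\|_\nu^2+C_2\sum_{B,t}\alpha4^{\nu t}\bar\chi^2\\&+\sum_B4^{\nu j}\Big[-\frac{D_B^2}{K_0}+\frac{C_2}{c_2}d_B^2+C_2c_1Ax_B^{1/2}|d_B|\Big].\end{aligned} \tag{A.6}$$

*The sum over blocks.* Choose $c_2=4K_0C_2$ and $c_3=\max(1,K_0C_2c_1)$, and put $\kappa_B=c_3Ax_B^{1/2}$. The bracket in (A.6) is at most
$$K_0^{-1}\big(-D_B^2+d_B^2/4+\kappa_B|d_B|\big). \tag{A.7}$$
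Let $s_B=a_B(\hat f)^TX_B/\rho_B$. By (3.4) and (3.5), $\hat\lambda_B\rho_B$ is the point of $[0,\rho_B]$ nearest to $s_B-\kappa_B$. Moreover,
$$|s_B-\lambda_B\rho_B|\le D_B+\lambda_Bx_B/\rho_B\le D_B+\lambda_B\kappa_B .$$
If $\lambda_B=0$, then $0\le d_B\le(D_B-\kappa_B)_+$, and (A.7) is nonpositive. If $\lambda_B>0$, then $|d_B|\le D_B+2\kappa_B$, and (A.7) is at most
$$K_0^{-1}\big(-\tfrac34D_B^2+2\kappa_BD_B+3\kappa_B^2\big)\le5K_0^{-1}\kappa_B^2 .$$
So the last sum in (A.6) is at most
$$5K_0^{-1}c_3^2A^2\sum_B4^{\nu j}x_BI(\lambda_B>0). \tag{A.8}$$

*The noise.* Only this step uses the distribution of the errors. The following lemma is proved after the theorem.

LEMMA 2. *Let $\zeta=Z_{Bt}-F_{Bt}f_n$ and $b=b_{t-j(B)}$. Under Assumptions 1–2 there is a constant $C_0$ such that $\bar\zeta=\|\zeta\|\,I(\|\zeta\|>C_0bx_B^{1/2})$ satisfies $E\bar\zeta^2\le C_0b^2e^{-x_B}$.*

Choose $c_1=8C_1^{1/2}C_0$. We have $\chi=\zeta+F(f_n-g)$. Considering which of the two summands has the larger norm gives
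$$\bar\chi^2\le4\bar\zeta^2+4\|F(f_n-g)\|^2 .$$
Define
$$\eta_B=(C_0A)^{-1}\sum_t\max(1,4^{\bar\nu(t-j)})\,b_{t-j}^{-1}\,\bar\zeta_{Bt}^2 .$$
These variables do not depend on $\nu$, $\lambda$ or $g$. By Lemma 2 and (3.1), $E\eta_B\le e^{-x_B}$.

Bessel's inequality and Assumption 2(i) give, for each scale $i$,
$$\sum_{j(B)=i}\|F_{Bt}(f_n-g)\|^2\le z^*K_0^2b_{t-i}^2\|P_t(f_n-g)\|_0^2 .$$
Since $\sum_hb_h<\infty$, we conclude that
$$\sum_{B,t}\alpha4^{\nu t}\bar\chi^2\le CA^2\sum_B4^{\nu j}\eta_B+CA\|g-f_n\|_\nu^2. \tag{A.9}$$

Relations (A.6), (A.8) and (A.9) yield
$$(1-C_2c_2\delta^2)\|\hat f-g\|_\nu^2\le\|f_\lambda-g\|_\nu^2+CA^2\Delta .$$
In case (a), $\delta=0$ and $A\le C$, which proves (5.1). In case (b), take the least $h^*\ge0$ with $C_2c_2\delta^2\le\varepsilon/2$. Then $A^2\le C4^{(2\bar\nu-r)h^*}\le C\varepsilon^{-\beta}$ and $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. This proves (5.2). ∎

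PROOF OF LEMMA 2. Under Assumption 1, the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1) states that, for every matrix $M$ and $s>0$,
$$P(|\epsilon^TM\epsilon-\operatorname{tr}M|>s)\le2\exp\{-c\min(s^2/\|M\|_F^2,\ s/\|M\|)\},$$
where $c=c(t_0)>0$. Integrate this bound and add the sub-Gaussian bound for linear forms. For every vector $a$ and $p\ge2$, this gives
$$\big(E|a^T\epsilon+\epsilon^TM\epsilon-\operatorname{tr}M|^p\big)^{1/p}\le C\big[p^{1/2}(\|a\|+\|M\|_F)+p\|M\|\big]. \tag{A.10}$$

Write $\xi_B=\mathcal T_B\epsilon$ and $\mu^2=E\|X_B\|^2=\|\theta_B\|^2+\|\mathcal T_B\|_F^2$. Let $W$ be the restriction of $\Psi^*P_{t,z}\Psi$ to vectors supported on $B$. Then $\|W\|\le K_0^2b$. The variable $\rho_B\zeta(z)$ has the form in (A.10), with
$$a=\mathcal T^TW\theta_B,\qquad M=\mathcal T^TW\mathcal T_B .$$
Here $\|a\|+\|M\|_F\le Cb\mu$ and $\|M\|\le Cb$. Minkowski's integral inequality and Markov's inequality show that, with probability at least $1-e^{-p}$,
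$$\rho_B\|\zeta\|\le Cb(p^{1/2}\mu+p).$$

Apply (A.10) also to $\|X_B\|^2-\mu^2$. With probability at least $1-e^{-p}$ we get $\mu^2\le\|X_B\|^2+C(p^{1/2}\mu+p)$, and hence $\mu\le C(\|X_B\|+p^{1/2})$.

For $p\ge2x_B$, the two events together imply
$$\|\zeta\|\le Cb\big(p^{1/2}+px_B^{-1/2}\big)\le C'bpx_B^{-1/2}.$$
So $U=\|\zeta\|x_B^{1/2}/(C'b)$ satisfies $P(U>p)\le2e^{-p}$ for all $p\ge2x_B$. It follows that $EU^2I(U>2x_B)\le Cx_B^2e^{-2x_B}$. Since $x_Be^{-x_B}\le1$, the lemma holds for a sufficiently large $C_0$. ∎

PROOF OF THEOREM 2. Suppose that an estimator $\tilde f$ satisfies (5.3) with a constant $C'$. Let $\psi$ be a wavelet function outside $H^{2\nu}$.

*A perturbation at fine scales.* On the real line, consider the numbers $\int\psi^{(\nu)}\varphi^{(\nu)}$, where $\varphi$ runs over the wavelets of both streams at scales $1,\dots,h$. Finitely many of them are nonzero. Let $m_h$ be their Euclidean norm.

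We claim that $m_h\to\infty$. Only finitely many scaling functions and wavelets of scale zero meet the support of $\psi$. So if $m_h$ were bounded, the Riesz property would give
$$\Big|\int\psi^{(\nu)}g^{(\nu)}\Big|\le C\|g\|_{L_2}$$
for every finite combination $g$ of basis elements. By density the same would hold on $H^\nu$. This means $\psi^{(2\nu)}\in L_2$, a contradiction.

Fix a large $h$. There is a combination $\chi$ of wavelets of scales $1,\dots,h$, with coefficient vector of norm one, such that $\int\psi^{(\nu)}\chi^{(\nu)}=m_h$. The supports of $\psi$ and of the wavelets entering $\chi$ lie in an interval whose integer length $D$ does not depend on $h$. Below, $c$ and $C$ do not depend on $h$.

*The signals.* Put $j=\lceil\gamma\log_2n\rceil$. For large $n$ we have $j_0\le j\le J^*-h$. Let $B$ be the first block of scale $j$, and let $\ell=\max(1,\lfloor L_j/D\rfloor)$. For $s\in\{-1,1\}^\ell$, let $g_s$ be the periodization of
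$$a\,2^{j/2}\sum_{k=0}^{\ell-1}s_k(\psi+\chi)(2^j\cdot-kD).$$
Here $a>0$ is defined by $\ell\min(a^2,a^4)=cj$, with a small $c$ chosen below. The summands have nonoverlapping supports. Thus the coefficient vector of $g_s$ is $\theta(s)=aUs$, where $U^TU=2I$.

Choose the signal values at the design points to form the vector $\mathcal T^TV^{-1}\theta(s)$. Then $f_n=g_s$. Since $\ell\le2^j$,
$$\|g_s\|_\nu^2\le C_h4^{\nu j}a^2\ell\le C_h'4^{\nu j}j2^{j/2}. \tag{A.11}$$

*The oracle.* Give the block $B$ the weight $\lambda_B=\min(1,a^2)$, and give all other blocks the weight zero. By the construction and the compactness of the supports,
$$\langle\Psi\theta_B(s),g_s\rangle_\nu\ge4^{\nu j}a^2\ell m_h,$$
$$E\|\Psi X_B\|_\nu^2\le C4^{\nu j}\ell(1+a^2),\qquad E\|\Psi\xi_0\|_\nu^2\le C2^{j_0(1+2\nu)}\le C2^j .$$
Also $\lambda_Ba^2\ell=cj$ and $\lambda_B^2(1+a^2)\ell\le2cj$. Expanding the square, we find
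$$E\|f_\lambda-g_s\|_\nu^2\le\|g_s\|_\nu^2-4^{\nu j}cj(2m_h-C)+C2^j. \tag{A.12}$$

*The estimator.* Let $\mathcal L_s$ be the likelihood ratio of the data under the signal $s$ with respect to the zero signal. Then
$$E_0\mathcal L_s\mathcal L_{s'}=\exp(a^2s^TMs'),\qquad M=U^TV^{-1}U,\quad \|M\|\le C .$$
The average of this quantity over independent uniform $s,s'$ is at most $\exp(a^2\ell\|M\|)$. Since $\cosh y\le e^{y^2/2}$, it is also at most $\exp(a^4\ell\|M\|^2/2)$. It is therefore at most $2^{j/4}$ if $c$ is small enough.

Inequality (5.3) at the zero signal gives $E_0\|\tilde f\|_\nu^2=O(2^j)$. Write $\operatorname{av}$ for the average over $s$. The Cauchy–Schwarz inequality and (A.11) give
$$\operatorname{av}E_s\langle\tilde f,g_s\rangle_\nu=E_0\langle\tilde f,\operatorname{av}\mathcal L_sg_s\rangle_\nu=O\Big(\big[2^j\cdot4^{\nu j}j2^{j/2}\cdot2^{j/4}\big]^{1/2}\Big).$$
This is $o(4^{\nu j})$, because $\nu\ge1$. Consequently
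$$\operatorname{av}E_s\|\tilde f-g_s\|_\nu^2\ge\operatorname{av}\|g_s\|_\nu^2-o(4^{\nu j}).$$

Together with (5.3) and (A.12), this implies
$$cj(2m_h-C)\le C'\ln n+o(1).$$
Since $j\ge\gamma\log_2n$, this is false for all large $n$ once $h$ has been fixed large enough. ∎

PROOF OF COROLLARY 1. (a) Use Theorem 1(a). Put $N_B=E\|\xi_B\|^2$. The optimal weight is $\lambda_B=\|\theta_B\|^2/(\|\theta_B\|^2+N_B)$, and the unweighted risk of the block is $\lambda_BN_B$.

Let $s=\min(1/2,a_n^{1/2})$, and replace by zero each weight not exceeding $s$. The risk of such a block becomes $\lambda_BN_B/(1-\lambda_B)\le(1+2s)\lambda_BN_B$. Every other block satisfies $x_B\le Ca_nN_B\le C(a_n/s)\lambda_BN_B$. Taking expectations in (5.1) proves (a).

(b) Now the blocks interact, and small weights must be removed with more care.

LEMMA 3. *Under the conditions of Corollary 1, let $\lambda$ be nonrandom, let $K\ge1$, and put $U=E\|f_\lambda-f_n\|_\nu^2+2^{j_0(1+2\nu)}$. There are nonrandom weights $\lambda'$ such that*
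$$E\|f_{\lambda'}-f_n\|_\nu^2\le E\|f_\lambda-f_n\|_\nu^2+CU/K,\qquad \sum_{B:\lambda_B'>0}4^{\nu j}|B|\le Ce^{4K}U .$$

Decreasing $r$ if necessary, assume $r<2\bar\nu$. Use Theorem 1(b) with $\varepsilon=1/K$ and with $x_j+K$ in place of $x_j$. Compare with the weights that Lemma 3 produces from a minimizer of the oracle risk. Since $x_j+K\le(K+1)a_nL_j$ and $K^{\beta+1}\le Ce^K$, we get
$$E\|\hat f-f_n\|_\nu^2\le R_\nu+C\big(K^{-1}+a_ne^{5K}\big)U+C\Gamma_\nu .$$
The choice $K=\max\{1,\ln(1/a_n)/6\}$ proves (b). ∎

PROOF OF LEMMA 3. Regard the scaling coefficients as one more block, of scale $j_0$ and weight one. Assumption 2(ii) and the lower bound on the variances give
$$\sum_B4^{\nu j}\big[(1-\lambda_B)^2\|\theta_B\|^2+\lambda_B^2|B|\big]\le CU. \tag{A.13}$$

Put $\varrho=\min(1,r-\bar\nu)/2$, so that $2^{\nu h}b_h\le2^{-2\varrho|h|}$. For $u,u'$ supported on the scales $j,j'$, summation over the bands gives
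$$|\langle\Psi u,\Psi u'\rangle_\nu|\le C2^{\nu(j+j')-\varrho|j-j'|}\|u\|\,\|u'\|. \tag{A.14}$$
When $u$ is a scaling vector, the frequencies below $2^{j_0}$ are treated together. They contribute at most $C4^{\nu j_0}2^{j_0-j'}\|u\|\|u'\|$, so (A.14) remains valid. In particular, $\|\Psi u\|_\nu^2\le C\sum_B4^{\nu j}\|u_B\|^2$ for all $u$.

For $s\in[K,2K]$, put $\lambda_B'=\lambda_BI(\lambda_B>e^{-s})$ and $\lambda''=\lambda-\lambda'$. The second assertion of the lemma follows from (A.13) for every such $s$. Passing from $\lambda$ to $\lambda'$ increases the risk by at most
$$2\Big\langle\Psi\sum_B(1-\lambda_B')\theta_B,\ \Psi\sum_B\lambda_B''\theta_B\Big\rangle_\nu+2\sum_{B,B'}\lambda_B'\lambda_{B'}''|M_{BB'}|, \tag{A.15}$$
where $M_{BB'}=E\langle\Psi\xi_B,\Psi\xi_{B'}\rangle_\nu$. We have $1-\lambda_B'\le2(1-\lambda_B)$ and $\lambda_B''\le2e^{-K}(1-\lambda_B)$. So the first term of (A.15) is at most $Ce^{-K}U$.

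The number $M_{BB'}$ is the Frobenius inner product of the $(B,B')$ submatrices of $V$ and of the Gram matrix in (A.14). A matrix with $|B|$ rows has Frobenius norm at most $|B|^{1/2}$ times its operator norm. Hence the Cauchy–Schwarz inequality gives
$$\sum_{j(B')=j'}|M_{BB'}|\le C|B|\,2^{\nu(j+j')-\varrho|j-j'|}. \tag{A.16}$$

Let $s$ be uniform on $[K,2K]$. For positive weights, the probability that $\lambda_{B'}\le e^{-s}<\lambda_B$ is at most $|\ln(\lambda_B/\lambda_{B'})|/K$. With $w_B=2^{\nu j}\lambda_B$,
$$w_Bw_{B'}\Big|\ln\frac{\lambda_B}{\lambda_{B'}}\Big|\le w_Bw_{B'}\Big(\Big|\ln\frac{w_B}{w_{B'}}\Big|+\nu|j-j'|\Big)\le C(1+|j-j'|)(w_B^2+w_{B'}^2).$$
By (A.16), the symmetry of $M$ and (A.13), the mean over $s$ of the second term of (A.15) is at most
$$CK^{-1}\sum_Bw_B^2|B|\le CU/K .$$
Some value of $s$ attains this bound, which proves the lemma. ∎
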